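# The Price of Width in Online Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online integer semidefinite covering, $n$ positive semidefinite matrices are revealed one dimension at a time, and an algorithm buys copies of them so that their sum always dominates a target. Elad, Kale and Naor gave an $O(R(\log m+\log n)\log n)$-competitive algorithm, where $m$ is the dimension and the *width* $R$ bounds the eigenvalues of the matrices relative to the target. How much of the factor $R$ is needed against the integer optimum? For linear programs, none of it is. We show that for semidefinite programs the optimal randomized competitive ratio is $\Theta(R\log m\log n/\log 2R)$, provided that $\min\{\log m,\log n\}\ge 64\log^2(R\log m\log n)$. Both bounds concern algorithms with unrestricted running time. The upper bound rests on an improvement of the matrix Chernoff bound for points of the integer hull. We also show that, for fractional covering with box constraints, the optimal ratio in terms of the sparsity $F^*$ alone is exactly $F^*$. This corrects a published bound of $O(\log F^*)$.

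**Keywords and phrases** online algorithms, semidefinite programming, lower bounds, matrix concentration

## 1 Introduction

An online covering algorithm sees its constraints one after another and can never undo a purchase. Its competitive ratio compares what it spends with the cheapest solution in hindsight. The basic example is online set cover, for which Alon et al. [2] obtained the ratio $O(\log m\log n)$ with $n$ sets and $m$ elements. Korman [10] showed that this is optimal for randomized polynomial-time algorithms unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Unconditional randomized lower bounds beyond a single logarithm are recent. Following Doron-Arad and Naor [7], Levin [11] proved a bound of $\Omega(\log m\log n/(\log\log m+\log\log n))$ for a wide range of $m$ and $n$.

The upper bound extends to integer covering programs with arbitrary non-negative coefficients, by solving the linear relaxation online [5] and rounding at random. Large coefficients cause no difficulty. A coefficient that exceeds the right-hand side can be lowered to it without changing the integer solutions.

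Elad, Kale and Naor [8] carried this approach over to semidefinite constraints $\sum_i x_iA_i\succeq B$. They gave an $O(\log n)$-competitive fractional algorithm. They rounded it using the matrix Chernoff bound [1, 13], which also underlies the offline algorithm of Wigderson and Xiao [14]. The rounding loses a factor $O(R(\log m+\log n))$, where $R$ bounds the eigenvalues of the $A_i$ after $B$ is normalized to the identity.

A one-dimensional example in [8] shows that a factor $R$ is needed against the *fractional* optimum. That example is a linear program, however, and it is trivial to solve against the *integer* optimum. It leaves open whether width is an obstacle for online algorithms or only for one relaxation.

### 1.1 Results

We determine the price of width in the integer model of [8]. Let $R\ge1$ and $m,n\ge4$ satisfy

$$\min\{\log m,\log n\}\ \ge\ 64\log^2(R\log m\log n). \tag{1}$$

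When $m$ and $n$ are polynomially related and large, this allows every width from $1$ to $2^{\Omega(\sqrt{\log n})}$. Under (1), the optimal randomized competitive ratio against the integer optimum is

$$\Theta\!\left(\frac{R}{\log 2R}\,\log m\,\log n\right).$$

In particular, for $m\ge n$ in this range, the guarantee of [8] can be improved by a factor $\Theta(\log 2R)$ and no more.

The lower bound (Section 3) holds with unit costs and target $B=I$. For $R=1$ it has the form of the set cover bounds above. Its growth with $R$ has no counterpart in linear programming. The matching algorithm (Section 4) works with the integer hull, and we do not claim that it runs in polynomial time. We do not determine the ratio outside the range (1).

In Section 5 we turn to the other structural parameter of [8], the sparsity $F^*$ of a fractional program with box constraints. Theorem 9 of [8], whose proof is omitted there, states a ratio of $O(\log F^*)$. We show that, with $F^*$ as defined in [8], the optimal ratio in terms of $F^*$ alone is exactly $F^*$.

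**Techniques.** The lower bound starts from the point–line game that Hoppenworth, Long, Mahabadi and Tarnawski [9] introduced for online directed Steiner network. We use their hidden polynomial and their list-size argument. We add hidden tags to both sides of the game, applying the binary-tree halving idea of [10, 11]. The tags supply the factor $\log n$ and let us restrict attention to short lists on both sides.

The main new ingredient is a family of matrices of width $R$ that tests whether two lists of length $L$ intersect, in dimension roughly $(2R)^{O(L/R)}$. It plays the role of the set systems of Lund and Yannakakis [12], whose size is exponential in $L$. The saving comes from truncating a tensor product to low Hamming weight, an idea also used in quantum fingerprinting with weak coherent states [3].

For the upper bound we track the trace-exponential potential of [1]. We show that every *integer* cover decreases this potential by a factor $\Omega(\log 2R)$ faster than is guaranteed for a fractional cover. As with knapsack-cover inequalities [6], the statement is linear in the cover, so it holds throughout the integer hull.

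## 2 The Model and Definitions

All input matrices are real and symmetric. We write $A\succeq B$ when $A-B$ is positive semidefinite, $A\bullet B$ for $\operatorname{tr}(AB)$, and $A_+$ for the positive part of $A$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. Logarithms are in base 2, except for $\ln$.

### 2.1 Integer Covering

We use the framework of [8, Section 5.1]. Costs $c_1,\dots,c_n>0$ are given in advance. Step $t$ presents matrices $A_i^{(t)}\succeq0$ and $B^{(t)}\succ0$ of dimension $m_t\ge 1$, where $m_t\in\{m_{t-1},m_{t-1}+1\}$. The leading $m_{t-1}\times m_{t-1}$ block of $A_i^{(t)}$ equals $A_i^{(t-1)}$, and that of $B^{(t)}$ dominates $B^{(t-1)}$.

An *integer cover* at step $t$ is a vector $x\in\mathbb Z_{\ge0}^n$ with

$$\sum_i x_iA_i^{(t)}\succeq B^{(t)}.$$

We assume that one exists, and write $OPT_t$ for the least cost $c\cdot x$ of an integer cover. A cover at step $t$ is also a cover at all earlier steps. The algorithm must hold an integer cover after each step and may never decrease a variable.

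The instance has *width at most $R$* if $A_i^{(t)}\preceq R\,B^{(t)}$ for all $i$ and $t$. This is the eigenvalue bound of [8] after normalizing the target. The algorithm knows $R$. It is $\Gamma$-competitive if, on every instance fixed in advance, its expected cost after each step $t$ is at most $\Gamma\cdot OPT_t$.

**Linear covering as a special case.** If $B^{(t)}=I$ and all matrices are diagonal, each new dimension is a linear constraint. Lowering the entries above 1 to 1 then reduces the width to 1 and preserves the integer covers.

## 3 The Lower Bound

### 3.1 Intuition

The adversary hides a low-degree polynomial $p$. The optimum buys the value of $p$ at every point, once and for all. Each round reveals the value of $p$ at a new anchor point. On each line through the anchor, the algorithm should then own a polynomial that takes the revealed value and is consistent with the values it owns on that line.

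We enforce consistency only when the algorithm owns at most $L$ relevant variables on each side. It can therefore escape by keeping longer lists. To make this expensive, every variable carries a tag of $P$ bits, and the correct tags are disclosed one bit at a time. Each disclosure makes half of a list useless in expectation, so keeping a long list costs about $LP$.

The ratio will be $\Omega(LP)$. We can afford $P\approx\log n$, and the following gadget lets us afford $L\approx R\log m/\log 2R$.

### 3.2 A Disjointness Gadget

▶ **Lemma 1.** *Let $R\ge1$ and $k\ge\max\{1,\log R\}$ be integers, let $L=Rk$, and let $\Sigma$ be a set of size $q$. There are matrices $G_a^+,G_a^-$ $(a\in\Sigma)$ of dimension $D\le q(2R)^{16k}$ such that:*

1. *$0\preceq G_a^\pm\preceq RI$ for every $a$;*
2. *$G_a^++G_a^-\succeq I$ for every $a$;*
3. *if $\Lambda^+,\Lambda^-$ are multisets over $\Sigma$, each of size at most $L$, with no common element, then $\sum_{a\in\Lambda^+}G_a^++\sum_{a\in\Lambda^-}G_a^-\not\succeq I$.*

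**Proof.** We first treat the alphabet $[b]$, where $b=8R^2k$. Put $\eta=1/(2R)$ and define unit vectors

$$\varphi_\pm=(\pm\sqrt\eta,\ \sqrt{1-\eta}),\qquad \psi_\pm=(\sqrt{1-\eta},\ \mp\sqrt\eta).$$

Then $\varphi_+\perp\psi_+$, $\varphi_-\perp\psi_-$, and

$$R\varphi_+\varphi_+^T+R\varphi_-\varphi_-^T=\operatorname{diag}(1,2R-1)\succeq I .$$

For $j\in[b]$, let $H_j^\pm$ act on $(\mathbb R^2)^{\otimes b}$ as $R\varphi_\pm\varphi_\pm^T$ on factor $j$ and as the identity on the other factors. Index the standard basis by $\{0,1\}^b$, with $0$ denoting the first coordinate of $\mathbb R^2$. Let $\hat H_j^\pm$ be the principal submatrix of $H_j^\pm$ on the strings of Hamming weight at most $8k$. Its dimension is at most $(eb/8k)^{8k}=(eR^2)^{8k}$. Properties 1 and 2 hold for the $H_j^\pm$, and they pass to principal submatrices.

For property 3, let $J^+,J^-$ be multisets over $[b]$ of size at most $L$ with no common element, and put

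$$H=\sum_{j\in J^+}H_j^++\sum_{j\in J^-}H_j^-\preceq 2LR\,I.$$

Let $\psi$ be the tensor product with $\psi_+$ on the factors in $J^+$, with $\psi_-$ on those in $J^-$, and with $(1,0)$ elsewhere. Then $\|\psi\|=1$ and $H\psi=0$.

Write $\psi=\psi'+\psi''$, where $\psi'$ is the part supported on weights at most $8k$. The number $\|\psi''\|^2$ is the probability of more than $8k$ successes in at most $2L$ independent trials of probability $\eta$. Since $2L\eta=k$,

$$\|\psi''\|^2\le \frac{k^{8k}}{(8k)!}\le (e/8)^{8k}\le2^{-8k}.$$

Also $2LR+1\le 2k4^k+1<2^{8k}$. Using $H\psi=0$, we get

$$\psi'^TH\psi'=\psi''^TH\psi''\le 2LR\cdot2^{-8k}<1-2^{-8k}\le\|\psi'\|^2 .$$

So the corresponding sum of the $\hat H_j^\pm$ does not dominate $I$.

We now pass to $\Sigma$ by hashing. Two disjoint subsets of $\Sigma$ of size at most $L$ have disjoint images under a uniformly random map $\chi:\Sigma\to[b]$ with probability at least

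$$(1-L/b)^L=\left(1-\tfrac1{8R}\right)^{Rk}\ge(7/8)^k\ge2^{-k}.$$

There are at most $3^q$ such pairs, and $3^qe^{-2q}<1$. Hence some family of $2q\cdot2^k$ maps contains a separating map for every pair.

Let $G_a^\pm$ be the direct sum of $\hat H^\pm_{\chi(a)}$ over this family. Properties 1 and 2 hold in every summand. Property 3 holds in the summand of a map that separates the supports of $\Lambda^+$ and $\Lambda^-$. Finally, $D\le 2q\,2^k(eR^2)^{8k}\le q(2R)^{16k}$. ◀

### 3.3 Instance Description

Let $R,k,P$ be powers of two with $k\ge\max\{1,\log R\}$ and $RkP\ge8$. Set

$$L=Rk,\quad T=LP,\quad d=\log T,\quad q=T^4,\quad h=q/T,\quad N=q^d-1 .$$

Take the matrices of Lemma 1 with $\Sigma=\mathbb F_q$.

The *anchors* $z_1,\dots,z_T$ are the points of $\{0,1\}^d\subseteq\mathbb F_q^d$. The $N/(q-1)$ lines through $z_r$ partition the other $N$ points. A *polynomial on a line* is a function on the line of degree at most $d$ in an affine parameter. A *slot* of round $r$ is a pair $(\ell,\kappa)$, where $\ell$ is a line through $z_r$ and $\kappa\in[h]$.

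There are two kinds of variables, all of cost 1:

- a *point variable* $(w,a,\sigma)$ for each $w\in\mathbb F_q^d$, value $a\in\mathbb F_q$ and tag $\sigma\in\{0,1\}^P$;
- a *line variable* $(r,\ell,\kappa,g,\pi)$ for each $r\in[T]$, slot $(\ell,\kappa)$ of round $r$, polynomial $g$ on $\ell$ and tag $\pi\in\{0,1\}^P$.

The adversary draws $y_1,\dots,y_T\in\mathbb F_q$ and $\sigma^*,\pi_1^*,\dots,\pi_T^*\in\{0,1\}^P$ independently and uniformly. The input has $P$ *phases*. Each phase has $L$ *rounds*, numbered consecutively from $1$ to $T$ overall, and each round has $P$ *batches*. Consider batch $j$ of round $r$, in phase $s$.

- A point variable is *live* if its tag agrees with $\sigma^*$ on the first $s-1$ bits.
- A line variable is *live* if it belongs to round $r$, satisfies $g(z_r)=y_r$, and its tag agrees with $\pi_r^*$ on the first $j-1$ bits.

For every slot $(\ell,\kappa)$ of round $r$ and every $w\in\ell\setminus\{z_r\}$, the batch appends a diagonal block of dimension $D$. In this block:

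- each live point variable $(w,a,\sigma)$ has the matrix $G_a^+$;
- each live line variable $(r,\ell,\kappa,g,\pi)$ has the matrix $G^-_{g(w)}$;
- every other variable has the zero matrix.

The target is always the identity, and coordinates are revealed one at a time. By Lemma 1, the width is at most $R$.

▶ **Theorem 2.** *Let $R\ge1$ and $m,n\ge4$ satisfy (1). On instances with at most $n$ matrices, dimension at most $m$ and width at most $R$, every randomized algorithm has competitive ratio $\Omega(R\log m\log n/\log 2R)$. This holds even with unit costs and $B^{(t)}=I$.*

The proof uses four lemmas about the distribution above.

▶ **Lemma 3.** *The instance has at most $2^{P+16d^2}$ variables and dimension at most $2^{16d^2}(2R)^{16k}$. Its optimum is at most $3N$.*

**Proof.** Over all rounds there are $ThN/(q-1)=qN/(q-1)\le 3N/2$ slots. The number of variables is therefore at most $2^Pq^{d+1}(1+3N/2)\le2^Pq^{2d+2}$. The dimension is $TPhND\le q^{d+3}(2R)^{16k}$. Both size bounds follow from $\log q=4d$.

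Let $p$ be the multilinear polynomial with $p(z_r)=y_r$ for all $r$. Buy $(w,p(w),\sigma^*)$ for every point, and $(r,\ell,\kappa,p|_\ell,\pi_r^*)$ for every slot of every round. Each block belonging to $w$ receives $G^+_{p(w)}+G^-_{p(w)}\succeq I$. The cost is at most $N+1+3N/2\le3N$. ◀

Fix a deterministic algorithm, and let $ALG$ be its final cost. Purchased variables are always counted with multiplicity. Let $U_s$ be the number of live point variables it holds at the end of phase $s$. Let $W_{r,j}$ be the number of live line variables it holds at the end of batch $j$ of round $r$.

▶ **Lemma 4.** $\sum_s\mathbb E\,U_s+\sum_{r,j}\mathbb E\,W_{r,j}\le2\,\mathbb E\,ALG$.

**Proof.** The collection counted by $U_s$ is independent of bit $s$ of $\sigma^*$. In expectation, therefore, half of its members have a tag whose first disagreement with $\sigma^*$ is at bit $s$. A point variable has this property for at most one $s$.

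In the same way, half of the variables counted by $W_{r,j}$, in expectation, first disagree with $\pi_r^*$ at bit $j$. A line variable belongs to one round, so it is charged for at most one pair $(r,j)$. Summing gives the claim. ◀

Now fix a round $r$ in phase $s$. Consider the point variables at $w$ that are held at the start of the round and are live in phase $s$, and let $\Lambda(w)$ be the multiset of their values. Call $w$ *short* if $|\Lambda(w)|\le L$.

A polynomial $g$ on a line $\ell$ through $z_r$ is *popular* if $g(w)\in\Lambda(w)$ for at least $h$ short points $w\in\ell\setminus\{z_r\}$. The line is *lucky* if some popular polynomial on it has $g(z_r)=y_r$. The next lemma is the list-size argument of [9] with our parameters.

▶ **Lemma 5.** *Each line through $z_r$ is lucky with probability at most $1/2$.*

**Proof.** The line has at most $Lq$ pairs $(w,a)$ with $w$ short and $a\in\Lambda(w)$. The graph of a popular polynomial contains at least $h$ of them, and two distinct graphs share at most $d$ pairs. If there were $K=2LT$ popular polynomials, inclusion–exclusion would give

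$$Lq\ge Kh-dK^2/2=2Lq-2dL^2T^2 .$$

This is impossible, because $L\le T$ and $2d<T$ imply $2dLT^2<q$.

The lists $\Lambda(w)$ are determined by the earlier input and by $\sigma^*$, so they are independent of $y_r$. The line is thus lucky with probability at most $2LT/q\le1/2$. ◀

▶ **Lemma 6.** *Let $C_r$ be the cost paid during round $r$. The number of points $w\ne z_r$ on unlucky lines is at most*

$$U_s/L+C_r+\sum_{j=1}^P W_{r,j}.$$

**Proof.** At most $U_s/L$ points are not short. At most $C_r$ points receive a new point variable during the round. Call the remaining points $w\neq z_r$ on unlucky lines *exposed*, and let $\nu_\ell\le q$ be their number on an unlucky line $\ell$.

Fix a slot $(\ell,\kappa)$ and a batch. Let $\omega$ be the number of live line variables of this slot held at the end of the batch. We claim that $\omega\ge\nu_\ell/(Ph)$. If $\omega>L$, this follows from $L=q/(Ph)$.

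Suppose that $\omega\le L$, and let $w\in\ell$ be exposed. In this batch's block for $w$ and the slot, the point variables contribute exactly $\sum_{a\in\Lambda(w)}G_a^+$. The block is covered, so by property 3 of Lemma 1, one of the $\omega$ line variables has $g(w)\in\Lambda(w)$.

Each of these line variables satisfies $g(z_r)=y_r$. Since $\ell$ is unlucky, none of their polynomials is popular, and each serves fewer than $h$ exposed points. Hence $\nu_\ell\le\omega h$, which proves the claim.

Summing over the $h$ slots of each unlucky line and over the $P$ batches gives $\sum_jW_{r,j}\ge\sum_\ell\nu_\ell$. ◀

**Proof of Theorem 2.** By Lemma 5, the expected number of points counted in Lemma 6 is at least $N/2$. Sum over all rounds, recalling that each phase has $L$ rounds. Lemma 4 gives

$$\frac{TN}2\le\sum_s\mathbb E\,U_s+\mathbb E\,ALG+\sum_{r,j}\mathbb E\,W_{r,j}\le3\,\mathbb E\,ALG .$$

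By Lemma 3 and Yao's principle, every randomized algorithm has ratio at least $T/18$.

It remains to choose the parameters. Given $R,m,n$ as in the theorem, put $\lambda=\log(R\log m\log n)\ge\log 4R$. Let $R'$, $k$ and $P$ be the largest powers of two not exceeding

$$R,\qquad \frac{\log m}{32\log 2R},\qquad \frac{\log n}{2},$$

respectively. By (1), $k\ge\lambda$ and $P\ge8$, so the construction applies with $R',k,P$.

Since $d=\log(R'kP)\le\lambda$, condition (1) also gives $16d^2\le\frac14\min\{\log m,\log n\}$. By Lemma 3, the instance has at most $n$ variables and dimension at most $m$. Finally,

$$T=R'kP\ge\frac{R\log m\log n}{512\log 2R}.\qquad ◀$$

## 4 Rounding

We now match the lower bound. Throughout this section $R\ge1$, and

$$\tau=\tfrac12\ln 2R,\qquad\theta=\tau/R .$$

### 4.1 Sampling from the Integer Hull

Suppose that we round $x$ by buying a Poisson number of copies of $A_i$, with mean $\rho x_i$. For a general fractional cover, $\rho$ must be of order $R\log m$: take $A_i=Re_ie_i^T$ and $x_i=1/R$. For an average of integer covers, order $R\log m/\log 2R$ is enough.

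▶ **Theorem 7.** *Let $0\preceq A_i\preceq RI$ be matrices of dimension $m$, and let $x$ be a convex combination of integer covers of $I$. Let $X_1,\dots,X_n$ be independent Poisson variables with means $\rho x_i$. Then*

$$\Pr\Big[\sum_iX_iA_i\not\succeq2I\Big]\le3m\,e^{-\theta\rho/24}.$$

We use the potential $\Phi(Z)=\operatorname{tr}e^{-Z}$. The idea is to restrict each matrix to a low eigenspace of $Z$ and split it there into a small part and a large part. The small part decreases the potential essentially linearly. The large part is charged only for its *rank*. This is where integrality matters, since taking a fraction of a matrix does not reduce its rank.

▶ **Lemma 8.** *Let $Z$ be symmetric. Let $M_1,\dots,M_K$ satisfy $0\preceq M_i\preceq\tau I$ and $\sum_iM_i\succeq\theta I$. Then*

$$\sum_i\big(\Phi(Z)-\Phi(Z+M_i)\big)\ge\frac{\theta}{24}\,\Phi(Z).$$

**Proof.** For $u\in\mathbb R$, let $\Pi_u$ be the spectral projector of $Z$ for $(-\infty,u]$. Put

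$$g_i(u)=\operatorname{tr}(uI-Z)_+-\operatorname{tr}(uI-Z-M_i)_+,\qquad \Delta_i=\Phi(Z)-\Phi(Z+M_i).$$

For every real $\mu$ we have $e^{-\mu}=\int_\mu^\infty e^{-u}du=\int_{\mathbb R} e^{-u}(u-\mu)_+\,du$. Hence

$$\Phi(Z)=\int_{\mathbb R} e^{-u}\operatorname{tr}\Pi_u\,du,\qquad\Delta_i=\int_{\mathbb R} e^{-u}g_i(u)\,du. \tag{2}$$

Fix $u$ and $i$, and write $\Pi=\Pi_{u-1}$ and $Q=\Pi_{u+\tau}$. Let $Y$ be the projector onto the positive eigenspace of $uI-Z-M_i$. Then

$$g_i(u)=\operatorname{tr}\big[(I-Y)(uI-Z)_+\big]+\operatorname{tr}\big[Y(Z-uI)_+\big]+\operatorname{tr}[YM_i].$$

Since $(uI-Z)_+\succeq\Pi$ and $(Z-uI)_+\succeq\tau(I-Q)$, we obtain

$$g_i(u)\ge\|(I-Y)\Pi\|^2+\tau\|(I-Q)Y\|^2+\|M_i^{1/2}Y\|^2. \tag{3}$$

Writing $\Pi=Y\Pi+(I-Y)\Pi$ gives $\|M_i^{1/2}\Pi\|\le\|M_i^{1/2}Y\|+\sqrt\tau\,\|(I-Y)\Pi\|$. By (3) and Cauchy–Schwarz,

$$\operatorname{tr}[M_i\Pi_{u-1}]\le(1+\tau)\,g_i(u)\qquad\text{for every }u. \tag{4}$$

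Split $QM_iQ=S_i+L_i$ spectrally, with $S_i$ carrying the eigenvalues at most 1 and $L_i$ those above 1. Applying (4) at $u+\tau+1$ gives

$$\operatorname{rank}L_i\le\operatorname{tr}[M_iQ]\le(1+\tau)\,g_i(u+\tau+1). \tag{5}$$

For the small part, $S_i\preceq I$ and $S_i\preceq QM_iQ$ imply

$$\begin{aligned}\|S_i^{1/2}\Pi\|&\le\|(I-Y)\Pi\|+\|S_i^{1/2}Y\|\\&\le\|(I-Y)\Pi\|+\|M_i^{1/2}QY\|\\&\le\|(I-Y)\Pi\|+\|M_i^{1/2}Y\|+\sqrt\tau\,\|(I-Q)Y\|.\end{aligned}$$

By (3) again,

$$\operatorname{tr}[S_i\Pi]\le3g_i(u). \tag{6}$$

Let $V$ be the intersection of the range of $\Pi$ with the kernels of all the $L_i$. Its dimension is at least $\operatorname{tr}\Pi-\sum_i\operatorname{rank}L_i$. For $v\in V$ we have $Qv=v$, and so

$$\sum_iv^TS_iv=\sum_iv^TM_iv\ge\theta\|v\|^2.$$

Summing over an orthonormal basis of $V$ gives $\theta\dim V\le\sum_i\operatorname{tr}[S_i\Pi]$. Together with (5) and (6), this yields

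$$\theta\operatorname{tr}\Pi_{u-1}\le\sum_i\Big(3g_i(u)+\theta(1+\tau)\,g_i(u+\tau+1)\Big).$$

Multiply by $e^{-u}$ and integrate. By (2),

$$\frac\theta e\,\Phi(Z)\le\big(3+\theta(1+\tau)e^{\tau+1}\big)\sum_i\Delta_i .$$

Finally, $\theta=2\tau e^{-2\tau}$ and $\tau(1+\tau)\le e^\tau$, so $\theta(1+\tau)e^{\tau+1}\le2e$. The lemma follows from $e(3+2e)<24$. ◀

**Proof of Theorem 7.** Let $\xi$ be an integer cover. Apply Lemma 8 to the list containing $\xi_i$ copies of $\theta A_i$ for each $i$. Averaging over the covers that make up $x$ shows that, for every symmetric $Z$,

$$\sum_ix_i\big(\Phi(Z)-\Phi(Z+\theta A_i)\big)\ge\frac\theta{24}\Phi(Z).$$

Put $Z_\rho=\theta\sum_iX_iA_i$ and $f(\rho)=\mathbb E\,\Phi(Z_\rho)$. Since $0\le\Phi(Z_\rho)\le m$, we may differentiate the Poisson weights term by term:

$$f'(\rho)=\sum_ix_i\,\mathbb E\big[\Phi(Z_\rho+\theta A_i)-\Phi(Z_\rho)\big]\le-\frac\theta{24}f(\rho).$$

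Thus $f(\rho)\le me^{-\theta\rho/24}$. If $\sum_iX_iA_i\not\succeq2I$, then $\Phi(Z_\rho)>e^{-2\theta}>1/3$, because $\theta\le1/e$. Markov's inequality completes the proof. ◀

### 4.2 Algorithm Description

We use the following result of Buchbinder and Naor [5]. Suppose that constraints $a\cdot x\ge1$ with $a\ge0$ arrive online, in $n\ge2$ non-negative variables with known positive costs. Then a deterministic algorithm maintains a non-decreasing feasible solution of cost $O(\log n)$ times the fractional optimum.

Let $\mathcal K_t$ be the convex hull of the integer covers at step $t$. These covers form an upward-closed subset of $\mathbb Z_{\ge0}^n$, which has finitely many minimal elements by Dickson's lemma. So $\mathcal K_t$ is described by $x\ge0$ and finitely many constraints of the above form. Moreover, $\mathcal K_t\subseteq\mathcal K_{t-1}$. Feeding these constraints to the algorithm of [5] gives non-decreasing points

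$$x^{(t)}\in\mathcal K_t,\qquad c\cdot x^{(t)}\le O(\log n)\,OPT_t .$$

The target may change many times while the dimension stays fixed, so we round only at selected steps. Let $\alpha_t$ be the least number of the form $2^j$, $j\in\mathbb Z$, that is at least $OPT_t$. Define

$$\beta_i^{(t)}=\Big\lfloor\frac{\alpha_t}{nc_i}\Big\rfloor,\qquad\gamma=\log(4n^2R),\qquad\rho_t=\frac{24}\theta\ln(3\gamma m_t^4).$$

An *epoch* is a maximal interval of steps on which $\alpha_t$ and $m_t$ are constant. The matrix $E=\sum_i\beta_i^{(t)}A_i^{(t)}$ is constant within an epoch.

The first step of an epoch is a *checkpoint*. A later step $t$ of the epoch is a checkpoint if $B^{(t)}\not\preceq E+2B^{(s)}$, where $s$ is the previous checkpoint. The checkpoints and the points $x^{(t)}$ depend only on the input.

**Algorithm 1** Rounding the integer hull

Draw independent rate-one Poisson processes $X_1(\cdot),\dots,X_n(\cdot)$. At step $t$:

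1. Update $x^{(t)}$ and $\beta^{(t)}$.
2. If $t$ is a checkpoint, set $\xi_i^{(t)}=X_i(\rho_tx_i^{(t)})$. If this vector does not cover $2B^{(t)}$, replace it by twice an optimal integer cover.
3. Hold $\beta^{(t)}+\max_s\xi^{(s)}$, where the maximum is coordinatewise over all checkpoints $s\le t$.

▶ **Theorem 9.** *For all $R\ge1$ and $m,n\ge4$, on instances with $n$ matrices, dimension at most $m$ and width at most $R$, Algorithm 1 has competitive ratio*

$$O\!\left(\frac R{\log 2R}\,\big(\log m+\log\log(nR)\big)\log n\right).$$

▶ **Lemma 10.** *An epoch of dimension $m'$ has at most $\gamma m'$ checkpoints.*

**Proof.** Let $s<t$ be consecutive checkpoints of the epoch. Then $E+B^{(t)}\succeq E+B^{(s)}\succ0$, while $E+B^{(t)}\not\preceq2(E+B^{(s)})$. Hence $\det(E+B^{(t)})>2\det(E+B^{(s)})$.

Let $t_0$ be the first step of the epoch. An optimal cover at any step $t$ of the epoch has $i$-th coordinate at most $\alpha_t/c_i\le n(\beta_i^{(t)}+1)$. By the width bound, $B^{(t)}\preceq nE+n^2R\,B^{(t_0)}$. Therefore

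$$E+B^{(t)}\preceq2n^2R\,(E+B^{(t_0)}).$$

The number of checkpoints is thus at most $1+m'\log(2n^2R)\le\gamma m'$. ◀

**Proof of Theorem 9.** The vector held is integral and non-decreasing. If $s$ is the latest checkpoint, this vector covers $E+2B^{(s)}\succeq B^{(t)}$, so it is feasible.

The vector $\beta^{(t)}$ costs at most $\alpha_t\le2\,OPT_t$. The Poisson samples are non-decreasing in time, so their maximum has expected cost at most $\rho_t\,c\cdot x^{(t)}$.

It remains to bound the replacements. At a checkpoint $s$, apply Theorem 7 to the matrices $(B^{(s)})^{-1/2}A_i^{(s)}(B^{(s)})^{-1/2}$. A replacement occurs with probability at most $1/(\gamma m_s^3)$, and it costs at most $2\alpha_s$.

By Lemma 10, the expected replacement cost of an epoch with parameters $(\alpha,m')$ is at most $2\alpha/m'^2$. Summing over all $m'\ge1$ and all powers of two $\alpha\le\alpha_t$ gives at most $8\alpha_t\le16\,OPT_t$. The total expected cost is therefore at most $(O(\rho_t\log n)+18)\,OPT_t$. ◀

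Condition (1) implies $\log\log(nR)=O(\log m)$, so Theorems 2 and 9 match.

▶ **Corollary 11.** *Let $R\ge1$ and $m,n\ge4$ satisfy (1). With no restriction on running time, the optimal randomized competitive ratio of online integer semidefinite covering is $\Theta(R\log m\log n/\log 2R)$.*

## 5 Box Constraints

We now consider the fractional problem of [8, Section 4]. The matrices $A_i\succeq0$ are known in advance, and targets $0\preceq B_1\preceq B_2\preceq\cdots$ arrive online. The algorithm maintains a non-decreasing $x\in[0,1]^n$ with $\sum_ix_iA_i\succeq B_t$. We assume feasibility and compare with the fractional optimum.

### 5.1 Sparsity

For $S\subseteq[n]$, write $A_S=\sum_{i\in S}A_i$. The sparsity defined in [8] is

$$F^*=\max_t\ \max_S\ \min_{V\succeq0:\ (B_t-A_S)\bullet V>0}\ \frac{A_{[n]\setminus S}\bullet V}{(B_t-A_S)\bullet V}.$$

Here $S$ ranges over the sets for which an admissible $V$ exists, namely those with $A_S\not\succeq B_t$.

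This definition provides a sparse witness $V$ against every infeasible $0/1$ vector. The algorithm of [8], however, needs a sparse witness against its current *fractional* vector, and there may be none. The next theorem shows that no algorithm can avoid this difficulty. It does not rule out a logarithmic bound in terms of the witnesses that the algorithm of [8] actually uses.

### 5.2 The Optimal Ratio

▶ **Theorem 12.** *There is a deterministic $F^*$-competitive algorithm. Conversely, let $F\ge1$ and let $P$ be a positive integer. On diagonal instances with $2^P+1$ variables and $F^*\le F$, every randomized algorithm has ratio at least $(1/F+2/P)^{-1}$, which tends to $F$ as $P\to\infty$.*

**Proof.** The algorithm is the classical primal-dual method [4], applied to residual constraints as in [6]. Keep a set $S$ of variables equal to 1, with all other variables equal to 0, and give each variable a load. Initially $S$ is empty and the loads are 0.

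While $A_S\not\succeq B_t$, take a minimizing $V$ from the definition of $F^*$. Set

$$a_i=\frac{A_i\bullet V}{(B_t-A_S)\bullet V}\quad(i\notin S),\qquad a_i=0\quad(i\in S).$$

Then $\sum_ia_i\le F^*$, and every $x\in[0,1]^n$ that is feasible now or later has $a\cdot x\ge1$. Add $\delta a_i$ to the load of each $i$, with $\delta$ as large as possible subject to no load exceeding its cost. Move into $S$ a variable with $a_i>0$ whose load equals its cost.

The cost of $S$ is at most the total load, which is at most $F^*\sum\delta$, the sum being over all iterations. Every feasible $x$ costs at least $\sum_i\mathrm{load}_i\,x_i\ge\sum\delta$. This proves the upper bound.

For the lower bound, take a variable $u$ of cost $P/2$, and a variable $x_\sigma$ of cost 1 for each $\sigma\in\{0,1\}^P$. One diagonal coordinate expresses the constraint $Fu\ge1$, which is active from the first step. For each binary string $\pi$ of length less than $P$, another coordinate expresses

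$$u+\sum_{\sigma\text{ extends }\pi}x_\sigma\ge1 .$$

This constraint is activated by raising its target entry from 0 to 1. The adversary draws $\sigma^*$ uniformly. At step $s=1,\dots,P$, it activates the constraint for the prefix of $\sigma^*$ of length $s-1$.

If $S$ contains $u$, it covers every target. Otherwise the coordinate of $Fu\ge1$ is a witness of ratio $F$. Hence $F^*\le F$. The solution $u=1/F$, $x_{\sigma^*}=1$ is feasible and costs $P/(2F)+1$.

Fix a deterministic algorithm, and let $\bar u$ be its final value of $u$. After step $s$, the strings extending the current prefix carry mass at least $1-\bar u$. As in Lemma 4, half of their mass, in expectation, lies on strings that first disagree with $\sigma^*$ at bit $s$. These sets of strings are disjoint for different $s$. The expected cost is therefore at least

$$\frac P2\,\mathbb E\,\bar u+\frac P2\,\mathbb E(1-\bar u)=\frac P2 .$$

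Yao's principle gives the stated ratio. ◀
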